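# The Minimax Constant of Stochastic Strongly-Convex Optimization is π²/8

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for stochastic $\lambda$-strongly-convex optimization whose expected error after $T$ calls to a $G$-bounded gradient oracle is at most $\frac{\pi^2}{8}\cdot\frac{G^2}{\lambda(T+1)}$. The bound holds for every $T$ and every norm, with strong convexity defined as in Hazan and Kale [2014]. Their constant was $16$, and later work reduced it to $2$. In the Euclidean case, the last iterate of stochastic gradient descent with explicit step sizes satisfies the same bound.

We then prove that no algorithm can improve on $\pi^2/8\approx1.234$, and we determine how the optimal constant changes when the distance to the optimum is bounded. Finally, under the weaker notion of relative strong convexity, we show that the optimal constant over all norms is exactly $2$.

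## 1 Introduction

In stochastic optimization every gradient costs a sample. For strongly-convex objectives the error decays like $1/T$, so the number of samples needed for a given accuracy is proportional to the leading constant of the rate. The order of the rate has been known for over a decade. This paper determines the constant.

The task is to minimize a possibly non-smooth convex function $F$ over a convex set $\mathcal K$. An algorithm makes $T$ calls to an oracle that returns unbiased estimates of subgradients, with second moment at most $G^2$. It then outputs a point $\bar x$. Its error is $\mathbb E[F(\bar x)]-F(x^\star)$, where $x^\star$ is the minimizer. Section 2 has the formal definitions.

For $\lambda$-strongly-convex $F$, Hazan and Kale [2014] proved that their Epoch-GD algorithm has error at most $\frac{16G^2}{\lambda T}$, in any norm. The smallest constant we know of for stochastic oracles is $2$, obtained by weighting the iterates linearly [Lacoste-Julien et al., 2012, Lu, 2019]. Our main result is the following.

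**Theorem 1.** *Let $F$ be $\lambda$-strongly convex, with a $G$-bounded oracle. For every $T\ge1$, a deterministic algorithm with $T$ oracle calls and $T$ Bregman projections achieves*
$$\mathbb E[F(\bar x)]-F(x^\star)\le\frac{\pi^2}{8}\cdot\frac{G^2}{\lambda(T+1)}.$$

The usual analysis bounds a weighted average of the values $F(x_t)$ and finishes with Jensen's inequality. That last step discards a quantity of the same order as the error. We show that the discarded quantity dominates a sum of Bregman divergences between pairs of iterates. This lets the algorithm use up to twice the curvature that $F$ is known to have.

Classical hard instances, such as estimating a Gaussian mean, give a lower bound with constant $1/2$. Our second result closes the gap.

**Theorem 2.** *For every $\varepsilon>0$ there are $d_0,T_0$ with the following property. For all $d\ge d_0$, $T\ge T_0$ and $\lambda,G>0$, there is a Euclidean ball in $\mathbb R^d$ on which every randomized algorithm making $T$ calls has error at least*
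$$\Big(\frac{\pi^2}{8}-\varepsilon\Big)\frac{G^2}{\lambda T}$$
*for some $\lambda$-strongly-convex function and some $G$-bounded oracle.*

Outside Euclidean geometry, a second notion of strong convexity is in common use. It asks only that $F-\lambda\mathcal R$ be convex, where $\mathcal R$ generates the Bregman divergence. This *relative* strong convexity is implied by the definition of Hazan and Kale, and it suffices for the constant $2$ [Lu, 2019]. It suffices for nothing smaller.

**Theorem 3.** *For every $\varepsilon,\lambda,G>0$ and all large $T$, there are a norm, a domain and a function $\mathcal R$, 1-strongly convex in that norm, with the following property. Every randomized algorithm making $T$ calls has error at least $(2-\varepsilon)\frac{G^2}{\lambda T}$ for some $F$ with $F-\lambda\mathcal R$ convex and some noiseless $G$-bounded oracle.*

The table lists the coefficient of $\frac{G^2}{\lambda T}$ for stochastic oracles.

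| | Previously known | This paper |
|---|---|---|
| Upper bound, any norm | $2$ | $\pi^2/8$ |
| Upper bound, last iterate, Euclidean norm | $O(1)$ [Jain et al., 2019] | $\pi^2/8$ |
| Lower bound | $1/2-o(1)$ | $\pi^2/8-o(1)$ |
| Lower bound, relative strong convexity | $1/2-o(1)$ | $2-o(1)$ |

We prove Theorems 1 and 2 in a sharper form that includes a bound $D$ on the initial distance to $x^\star$. The matching bounds, Corollary 1 and Theorem 6, describe the whole transition from the convex rate $GD/\sqrt T$ to the rate of Theorem 1.

### 1.1 Related Work

The $O(1/T)$ rate is due to Hazan and Kale [2014] and, independently, to Juditsky and Nesterov [2010] and Ghadimi and Lan [2010]. Its order is optimal [Nemirovski and Yudin, 1983, Agarwal et al., 2012]. The analysis of Epoch-GD uses only a growth condition that follows from strong convexity, while ours uses the full definition.

The closest work is that of Zhu, Zhang and Xia [2026]. They study the sharp leading constant attainable in the convex hull of the iterates of the Euclidean projected subgradient method with steps $a/t$. Their certificate also retains the gain from strong convexity at the averaged point. We claim no priority for that idea, or for the value of the constant in that noiseless setting. Our contributions are the non-asymptotic stochastic bound in arbitrary norms, the last-iterate schedule, and the lower bounds against all randomized algorithms.

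Our algorithm modifies dual averaging [Nesterov, 2009], whose strongly-convex form is studied by Grimmer and Li [2023].

Without strong convexity, the exact minimax error in high dimension is $GD/\sqrt{T+1}$ [Drori and Teboulle, 2016]. The last iterate attains it when the steps decay linearly [Zamani and Glineur, 2023, Defazio et al., 2023]. Section 3.1 uses the moving comparator of Zamani and Glineur, which Liu and Zhou [2024] applied to stochastic and strongly-convex problems. Jain et al. [2019] first obtained an $O(1/T)$ last iterate, with steps that depend on $T$. Such dependence is necessary [arXiv:2612.41420].

Our lower bounds build on the maximum of linear functions of Nemirovski and Yudin [1983], and on its randomized form with offsets [Nemirovski, 1994, Woodworth and Srebro, 2017]. Tuning such a construction to match an algorithm exactly is in the spirit of Drori and Taylor [2022], who treat smooth functions. We also use an oracle that reveals information only with small probability, as in Arjevani et al. [2023].

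## 2 Setup and Background

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_\star$, and let $\mathcal K\subseteq\mathbb R^d$ be closed and convex. We follow the model of Hazan and Kale [2014].

1. The function $\mathcal R$ is differentiable on a neighborhood of $\mathcal K$. Its Bregman divergence
$$B(y,x)=\mathcal R(y)-\mathcal R(x)-\nabla\mathcal R(x)\cdot(y-x)$$
satisfies $B(y,x)\ge\frac12\|y-x\|^2$ on $\mathcal K$. The *Euclidean case* is $\|\cdot\|=\|\cdot\|_2$ with $\mathcal R=\frac12\|\cdot\|_2^2$.

2. The function $F$ is **$\lambda$-strongly convex**: for $x,y\in\mathcal K$ and $\alpha\in[0,1]$,
$$F(\alpha x+(1-\alpha)y)\le\alpha F(x)+(1-\alpha)F(y)-\lambda\alpha(1-\alpha)B(y,x).\tag{1}$$

3. The oracle is **$G$-bounded**: at $x\in\mathcal K$ it uses fresh randomness to return $\hat g$ with $\mathbb E[\hat g]\in\partial F(x)$ and $\mathbb E\|\hat g\|_\star^2\le G^2$.

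Algorithms know $\mathcal K$, the norm, $\mathcal R$, $\lambda$ and $T$, and their queries and outputs lie in $\mathcal K$. Theorem 1 does not need the value of $G$. The lower bounds hold even when it is known.

**Lemma 1.** *For $x,y\in\mathcal K$ and $g\in\partial F(x)$,*
$$F(y)\ge F(x)+g\cdot(y-x)+\lambda B(y,x).\tag{2}$$
*Moreover, $F-\lambda\mathcal R$ is convex on $\mathcal K$.*

*Proof.* The left side of (1) is at least $F(x)+(1-\alpha)g\cdot(y-x)$. Subtract $\alpha F(x)$, divide by $1-\alpha$, and let $\alpha\to1$ to obtain (2). Inequality (2) says that $F-\lambda\mathcal R$ has a supporting affine function at every point of $\mathcal K$, so it is convex. ∎

Adding (2) to its copy with $x$ and $y$ exchanged, for the mean oracle answers, gives $\lambda B(x,y)+\lambda B(y,x)\le2G\|x-y\|$. Hence $\mathcal K$, $B$ and $F$ are bounded, and all expectations below are finite.

## 3 The Algorithm and its Analysis

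The algorithm minimizes a weighted sum of the lower models (2), with their curvature inflated by a factor that decreases from $2$ to $1$. Put $n=T+1$ and fix an angle $\theta\in(0,\pi/2]$. For $0\le t\le n$, define
$$\phi_t=\theta\Big(1-\frac tn\Big),\qquad q_t=\frac{\sin\phi_t}{\sin\theta},\qquad c_t=\frac{\lambda\cos^2\phi_t}{\sin^2\theta}.$$
For $1\le t\le n$, let $w_t=q_{t-1}-q_t$. Since $q_0=1$ and $q_n=0$, these positive weights sum to one. Concavity of the sine gives $\sin\phi_{t-1}-\sin\phi_t\le\frac\theta n\cos\phi_t$. We therefore have
$$c_0=\lambda\cot^2\theta,\qquad c_t=c_0+\lambda(1-q_t^2),\qquad\sum_{t=1}^n\frac{w_t^2}{c_t}\le\frac{\theta^2}{\lambda n}.\tag{3}$$

> **Algorithm 1** Inflated-Leader
>
> **Input:** $T$, $\lambda$, $\theta$, and a point $x_1\in\mathcal K$.
>
> **for** $t=2,\dots,n$ **do**
>
> - Call the oracle at $x_{t-1}$ and receive $\hat g_{t-1}$.
> - Set
> $$x_t=\arg\min_{u\in\mathcal K}\Big\{c_0B(u,x_1)+\sum_{s<t}w_s\big[\hat g_s\cdot u+\lambda(1+q_t)B(u,x_s)\big]\Big\}.$$
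>
> **return** $\bar x=\sum_{t=1}^nw_tx_t$.

The objective is a positive multiple of $\mathcal R$ plus an affine function. Given running sums of $w_s\hat g_s$ and $w_s\nabla\mathcal R(x_s)$, each update is a single Bregman projection.

Theorem 1 is the case $\theta=\pi/2$ of the next theorem.

**Theorem 4.** *Inflated-Leader makes $T$ oracle calls, and its output satisfies*
$$\mathbb E[F(\bar x)]-F(x^\star)\le\lambda\cot^2\theta\;B(x^\star,x_1)+\frac{\theta^2G^2}{2\lambda(T+1)}.$$

The proof rests on two lemmas. The first extends (1) from two points to any number. In the Euclidean case it follows from the pairwise formula for the variance. That formula fails for general Bregman divergences, but the inequality survives.

**Lemma 2.** *For any $x_1,\dots,x_n\in\mathcal K$ and any positive weights $w_t$ summing to one,*
$$F\Big(\sum_tw_tx_t\Big)\le\sum_tw_tF(x_t)-\lambda\sum_{s<t}w_sw_tB(x_t,x_s).$$

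*Proof.* For a function $f$, write $J_f=\sum_tw_tf(x_t)-f(\sum_tw_tx_t)$. Let $P=\sum_{s<t}w_sw_tB(x_t,x_s)$. We show $J_F\ge\lambda P$ by induction on $n$. The case $n=1$ is trivial.

Put $\alpha=w_1$. Give $x_2,\dots,x_n$ the weights $w'_t=w_t/(1-\alpha)$. Let $y$ be their weighted mean, and let $J'_f$ and $P'$ be the corresponding quantities. By (1),
$$\begin{aligned}
J_F&=\alpha F(x_1)+(1-\alpha)F(y)-F(\alpha x_1+(1-\alpha)y)+(1-\alpha)J'_F\\
&\ge\lambda\alpha(1-\alpha)B(y,x_1)+\alpha(1-\alpha)J'_F+(1-\alpha)^2J'_F.
\end{aligned}$$
In the middle term use $J'_F\ge\lambda J'_{\mathcal R}$, which holds because $F-\lambda\mathcal R$ is convex. In the last term use the induction hypothesis $J'_F\ge\lambda P'$. Since $B(\cdot,x_1)$ differs from $\mathcal R$ by an affine function,
$$B(y,x_1)+J'_{\mathcal R}=\sum_{t\ge2}w'_tB(x_t,x_1).$$
Consequently,
$$J_F\ge\lambda\alpha(1-\alpha)\sum_{t\ge2}w'_tB(x_t,x_1)+\lambda(1-\alpha)^2P'=\lambda P.\qquad∎$$

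The second lemma shows that this gain pays for the inflated curvature. For the analysis only, let $\hat g_n$ be an oracle answer at $x_n$. For $0\le t\le n$, define
$$\Phi_t(u)=c_0B(u,x_1)+\sum_{s\le t}w_s\big[\hat g_s\cdot(u-x_s)+\lambda(1+q_t)B(u,x_s)\big]+\lambda\sum_{i<s\le t}w_iw_sB(x_s,x_i).$$

**Lemma 3.** *For every sequence of oracle answers and every $u\in\mathcal K$,*
$$\Phi_n(u)\ge-\sum_{t=1}^n\frac{w_t^2\|\hat g_t\|_\star^2}{2c_t}.$$

*Proof.* Fix $t\ge1$. We first check that $\Phi_t(x_t)=\Phi_{t-1}(x_t)$. The term $s=t$ of the single sum vanishes at $x_t$. Replacing $q_{t-1}$ by $q_t$ subtracts $\lambda w_t\sum_{s<t}w_sB(x_t,x_s)$, and the new terms of the double sum add the same amount.

Now let $\Psi(u)=\Phi_t(u)-w_t\hat g_t\cdot(u-x_t)$. For $t\ge2$, this is the objective that defines $x_t$, plus a constant, plus $\lambda w_t(1+q_t)B(u,x_t)$. For $t=1$ it is a positive multiple of $B(u,x_1)$. In both cases $x_t$ minimizes $\Psi$ over $\mathcal K$.

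Up to an affine function, $\Psi$ equals $\mathcal R$ multiplied by
$$c_0+\lambda(1+q_t)\sum_{s\le t}w_s=c_0+\lambda(1-q_t^2)=c_t.$$
First-order optimality therefore gives $\Psi(u)\ge\Psi(x_t)+c_tB(u,x_t)$ on $\mathcal K$. It follows that
$$\Phi_t(u)\ge\Phi_{t-1}(x_t)+w_t\hat g_t\cdot(u-x_t)+\frac{c_t}2\|u-x_t\|^2\ge\inf_{\mathcal K}\Phi_{t-1}-\frac{w_t^2\|\hat g_t\|_\star^2}{2c_t}.$$
Since $\Phi_0\ge0$, induction on $t$ finishes the proof. ∎

*Proof of Theorem 4.* The point $x_s$ is determined before $\hat g_s$ is drawn, so (2) gives
$$\mathbb E\big[\hat g_s\cdot(x^\star-x_s)+\lambda B(x^\star,x_s)\big]\le F(x^\star)-\mathbb E[F(x_s)].$$
Use $q_n=0$, and then apply Lemma 2 to each realization of the iterates:
$$\begin{aligned}
\mathbb E[\Phi_n(x^\star)]&\le c_0B(x^\star,x_1)+F(x^\star)-\mathbb E\Big[\sum_sw_sF(x_s)-\lambda\sum_{i<s}w_iw_sB(x_s,x_i)\Big]\\
&\le c_0B(x^\star,x_1)+F(x^\star)-\mathbb E[F(\bar x)].
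\end{aligned}$$
By Lemma 3 and (3), the left side is at least $-\theta^2G^2/(2\lambda n)$. Rearranging proves the theorem. ∎

When a bound on the initial distance is available, the angle can be tuned to it. For $0<\theta<\pi/2$, define
$$\rho(\theta)=\theta\sin^2\theta\tan\theta,\qquad\psi(\theta)=\frac\theta2\,(\theta+\sin\theta\cos\theta).$$
The function $\rho$ increases from $0$ to $\infty$.

**Corollary 1.** *Suppose $B(x^\star,x_1)\le D^2/2$, and choose $\theta$ with $\rho(\theta)=\lambda^2D^2T/G^2$. Then the error of Inflated-Leader is at most $\psi(\theta)\frac{G^2}{\lambda T}$.*

*Proof.* Apply Theorem 4 and the identity $\frac12\rho(\theta)\cot^2\theta+\frac12\theta^2=\psi(\theta)$. ∎

As $\theta\to0$, we have $\psi\sim\sqrt\rho$, and the bound becomes $GD/\sqrt T$. As $\theta\to\pi/2$, we have $\psi\to\pi^2/8$.

### 3.1 A Pure Gradient Step Variant

Hazan and Kale also give a method that uses only gradient steps, with a random schedule. In the Euclidean case, a deterministic schedule attains the optimal constant with no averaging. Below, $\Pi_{\mathcal K}$ is the Euclidean projection.

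> **Algorithm 2** Cotangent-GD
>
> **Input:** $T$, $\lambda$, $\theta$, and a point $x_1\in\mathcal K$.
>
> **for** $t=1,\dots,T$ **do**
>
> - Call the oracle at $x_t$ and receive $\hat g_t$.
> - Set $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta_t\hat g_t)$, where $\eta_t=q_tw_t/c_t$.
>
> **return** $x_{T+1}$.

For $\theta=\pi/2$ and $t\gg1$, the step size is close to $\frac{\pi}{2\lambda n}\cot\frac{\pi t}{2n}$. It behaves like $\frac1{\lambda t}$ early in the run and decays linearly to zero at the end.

**Theorem 5.** *In the Euclidean case, the output of Cotangent-GD satisfies the bounds of Theorem 4 and Corollary 1.*

*Proof.* Let $y_0=x^\star$. For $1\le t\le n$, set
$$\alpha_t=\frac{w_t}{q_{t-1}},\qquad y_t=\alpha_tx_t+(1-\alpha_t)y_{t-1},\qquad z_t=\frac{x_t-y_{t-1}}{q_{t-1}}.$$
Then $y_t\in\mathcal K$, $y_n=x_n$, and $x_t-y_t=q_tz_t$. Let $g_t$ be the mean oracle answer at $x_t$. Applying (1) and then (2),
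$$\begin{aligned}
F(y_t)-F(y_{t-1})&\le\alpha_t\big(F(x_t)-F(y_{t-1})\big)-\tfrac\lambda2\alpha_t(1-\alpha_t)\|x_t-y_{t-1}\|^2\\
&\le\alpha_t\,g_t\cdot(x_t-y_{t-1})-\tfrac\lambda2\alpha_t(2-\alpha_t)\|x_t-y_{t-1}\|^2\\
&=w_t\,g_t\cdot z_t-\tfrac12(c_t-c_{t-1})\|z_t\|^2.
\end{aligned}$$
The equality uses $\alpha_t(2-\alpha_t)q_{t-1}^2=q_{t-1}^2-q_t^2$ and (3).

For $t<n$, the projection does not increase the distance to $y_t$. Dividing by $q_t$ gives $\|z_{t+1}\|\le\|z_t-(w_t/c_t)\hat g_t\|$. This also holds for $t=n$ if we set $z_{n+1}=0$ and $\hat g_n=g_n$. Hence
$$\frac{c_t}2\|z_{t+1}\|^2\le\frac{c_t}2\|z_t\|^2-w_t\,\hat g_t\cdot z_t+\frac{w_t^2\|\hat g_t\|^2}{2c_t}.$$
Add the two bounds and take expectations. The inner products cancel because $z_t$ is determined before $\hat g_t$ is drawn. We obtain
$$\mathbb E\Big[F(y_t)+\frac{c_t}2\|z_{t+1}\|^2\Big]\le\mathbb E\Big[F(y_{t-1})+\frac{c_{t-1}}2\|z_t\|^2\Big]+\frac{w_t^2G^2}{2c_t}.$$
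Sum over $t$, and use $z_1=x_1-x^\star$ and (3). ∎

## 4 Lower Bounds on the Leading Constant

We now show that Corollary 1 is asymptotically tight for every angle. Theorem 2 follows by taking $\theta$ close to $\pi/2$.

**Theorem 6.** *Fix $\theta\in(0,\pi/2)$ and $\kappa<\psi(\theta)$. There are $d_0,T_0$ such that the following holds for all $d\ge d_0$, $T\ge T_0$ and $\lambda,G>0$. Let $\mathcal K\subset\mathbb R^d$ be the Euclidean ball about the origin of radius $D=\frac G\lambda\sqrt{\rho(\theta)/T}$. Every randomized algorithm making $T$ calls has error at least $\kappa\frac{G^2}{\lambda T}$ for some $\lambda$-strongly-convex function on $\mathcal K$ and some $G$-bounded oracle. If $d_0$ may depend on $T$, the oracle can be taken noiseless.*

The values of $\lambda$ and $G$ are a matter of scaling. Replacing $F$ and $\mathcal R$ by $b^2F(\cdot/b)$ and $b^2\mathcal R(\cdot/b)$ on $b\mathcal K$ preserves $\lambda$, multiplies $G$ by $b$, and multiplies errors by $b^2$. Multiplying $F$ by a constant multiplies $\lambda$, $G$ and errors by that constant.

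Theorems 3 and 6 use the same family of functions. Call a random sequence of distinct coordinates $v_1,\dots,v_n$ **$M$-spread** if, for all $j\le i$, the conditional law of $v_i$ given $v_1,\dots,v_{j-1}$ puts mass at most $1/M$ on each coordinate. Given numbers $\zeta_1\ge\dots\ge\zeta_n>0$, let $\beta_t=1-\zeta_{t+1}/\zeta_t\in[0,1)$. With $e_v$ denoting a standard basis vector, define
$$a_t=e_{v_t}+\sum_{s<t}\beta_se_{v_s},\qquad m=\sum_{s<n}\beta_se_{v_s},\qquad x^\circ=\sum_{t\le n}\zeta_te_{v_t}.$$
For an offset $\gamma>0$, let
$$F_v(x)=\mathcal R(x)+\max_{1\le t\le n}\{-a_t\cdot x-t\gamma\}.$$
The *exact oracle* returns $\nabla\mathcal R(x)-a(x)$, where $a(x)=a_t$ for the smallest maximizing index $t$.

**Lemma 4.** *Let $\mathcal K$ lie in the Euclidean ball of radius $r$ about the origin, and let $\Delta>0$ and $\varepsilon\in(0,1)$. Suppose that for every realization of $v$ we have $x^\circ\in\mathcal K$ and*
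$$\min_{x\in\mathcal K}\{\mathcal R(x)-m\cdot x\}+\zeta_1-\mathcal R(x^\circ)\ge\Delta.\tag{4}$$
*Set $\gamma=\varepsilon\Delta/(n+1)$, and suppose that $v$ is $M$-spread with $M\ge9n^2r^2/(\varepsilon\gamma^2)$. Then every randomized algorithm making at most $n-1$ calls to the exact oracle has error at least $(1-\varepsilon)^2\Delta$, on average over $v$.*

*Proof.* We may assume that the algorithm makes exactly $n-1$ queries $x^1,\dots,x^{n-1}$. Call its output $x^n$. Consider a modified run in which query $j$ is answered using only the pieces $t\le j$ of the maximum. In this run, $x^j$ depends only on the random seed and on $v_1,\dots,v_{j-1}$.

At most $9r^2/\gamma^2$ coordinates of $x^j$ exceed $\gamma/3$ in absolute value. By the spread property and a union bound, with probability at least $1-\varepsilon$,
$$|x^j_{v_i}|\le\gamma/3\qquad\text{for all }j\le i\le n.$$
Assume this event. For $i>j$, the vector $a_i-a_j$ is supported on $v_j,\dots,v_i$ and has entries in $[-1,1]$. Thus
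$$|(a_i-a_j)\cdot x^j|\le(i-j+1)\gamma/3<(i-j)\gamma.$$
So piece $i$ lies strictly below piece $j$ at $x^j$. Every answer in the modified run is then the true answer, and the two runs coincide.

On the same event, piece $n$ gives
$$F_v(x^n)\ge\mathcal R(x^n)-m\cdot x^n-(n+1)\gamma.$$
For every $t$ we have $a_t\cdot x^\circ=\zeta_t+\sum_{s<t}(\zeta_s-\zeta_{s+1})=\zeta_1$, so $F_v(x^\circ)\le\mathcal R(x^\circ)-\zeta_1$. By (4), the excess cost of $x^n$ is at least $(1-\varepsilon)\Delta$. Outside the event it is non-negative. ∎

*Proof of Theorem 6.* Take $\lambda=G=1$ and $\mathcal R=\frac12\|\cdot\|_2^2$. Write $\rho=\rho(\theta)$ and $\psi=\psi(\theta)$, and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^7\psi\ge\kappa$. In this proof $n$ is a free parameter.

*The functions.* With $\phi_t=\theta(1-t/n)$, set
$$\zeta_t=\frac{\theta\sin\theta}{n\cos\phi_t}.$$
This sequence decreases, and $\beta_t=\frac\theta n\tan\phi_t+O(n^{-2})$ uniformly in $t$. As $n\to\infty$, Riemann sums for $\sec^2$ and $\tan^2$ on $[0,\theta]$ give
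$$n\zeta_1\to\theta\tan\theta,\qquad n\|x^\circ\|_2^2\to\rho,\qquad n\|m\|_2^2\to\theta(\tan\theta-\theta).$$
Work on the ball of radius $r$, where $r^2=\rho/((1-\varepsilon)^3n)$. It contains $x^\circ$ for large $n$. Since $\mathcal R(x)-m\cdot x\ge-\frac12\|m\|_2^2$, condition (4) holds with
$$\Delta=\zeta_1-\tfrac12\|x^\circ\|_2^2-\tfrac12\|m\|_2^2.$$
The limits above show that
$$n\Delta\to\tfrac12\theta\tan\theta\,(1-\sin^2\theta)+\tfrac12\theta^2=\psi.$$

Fix $n\ge\varepsilon^{-3}$ so large that $\|x^\circ\|_2\le r$, $n\Delta\ge(1-\varepsilon)\psi$, and $(1-\varepsilon)\sqrt{1+\|m\|_2^2}\le1-\varepsilon/2$. Take $\gamma$ and an integer $M$ as in Lemma 4, and put $d_0=nM$. Draw the $v_t$ independently and uniformly from $n$ disjoint blocks of $M$ coordinates. This sequence is $M$-spread. None of these choices depends on $T$.

*The oracle.* For large $T$, let
$$p=\frac{(1-\varepsilon)n}{T}\le1,\qquad b^2=\frac{(1-\varepsilon)^3n}{T}.$$
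Then $br=D$, so $F(x)=b^2F_v(x/b)$ is a 1-strongly-convex function on $\mathcal K$. At $x$, the oracle draws $\chi\sim\mathrm{Bernoulli}(p)$ and returns
$$\hat g=x-\frac{\chi b}{p}\,a(x/b).$$
Its mean is a subgradient of $F$ at $x$. Once $T$ is large enough that $D\le\varepsilon/2$,
$$\big(\mathbb E\|\hat g\|_2^2\big)^{1/2}\le D+\frac b{\sqrt p}\max_t\|a_t\|_2\le D+(1-\varepsilon)\sqrt{1+\|m\|_2^2}\le1.$$

*The error.* The number of calls with $\chi=1$ has mean $(1-\varepsilon)n$ and variance at most $n$. By Chebyshev's inequality, it is at most $n-1$ with probability at least $1-1/(\varepsilon^2n)\ge1-\varepsilon$.

Condition on any such sequence of coins. The coins are independent of $v$, and a call with $\chi=0$ just returns the query point. The algorithm can therefore be simulated with at most $n-1$ exact calls for $F_v$. By Lemma 4, its overall error, averaged over $v$, is at least
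$$(1-\varepsilon)^3b^2\Delta\ge(1-\varepsilon)^7\psi/T\ge\kappa/T.$$
Some fixed $v$ gives at least this error.

For the noiseless claim, take $n=T+1$ and $p=1$, with the same formulas for $r$ and $b$. For large $T$ we have $b\le1-\varepsilon$, so the oracle is again 1-bounded, and Lemma 4 applies directly. ∎

### 4.1 Dependence on the Notion of Strong Convexity

Apart from Lemma 2, the proof of Theorem 4 uses only inequality (2). To prove Theorem 3, we build a function $\mathcal R$ that is nearly affine on mixtures of the truncations of $x^\circ$, so that averaging gains almost nothing.

*Proof of Theorem 3.* Fix $\tau\in(0,1/2)$ and let $\delta=\tau^2$. Put
$$n=T+1,\qquad k=\lceil\sqrt n\,\rceil,\qquad\zeta_t=\frac2{t+\tau n},\qquad r^2=\sum_{t\le n}\zeta_t^2.$$
Then $\beta_t=\zeta_{t+1}/2\le\zeta_t/2$. As $n\to\infty$, we have $n\zeta_1\to\frac2\tau$ and $nr^2\to\frac4{\tau(1+\tau)}$.

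Index the coordinates by the non-root nodes of a complete $M$-ary tree of depth $n$, and write $|u|$ for the depth of node $u$. Let $v_1,\dots,v_n$ be a uniformly random path down from the root. This sequence is $M$-spread. All estimates below are uniform in $M$, so we may choose $M$ last, as Lemma 4 requires.

Let $A(u)$ consist of the $k$ nearest non-root proper ancestors of $u$, or all of them if there are fewer. Define
$$\mathcal K=\Big\{x\ge0:\ \sum_{|u|=t}x_u\le\zeta_t\text{ for all }t\Big\},$$
$$\ell_u(x)=\delta+\frac1k\sum_{i\in A(u)}\frac{x_i}{\zeta_{|i|}},\qquad\mathcal R(x)=\frac\delta2\|x\|_2^2+\sum_u\frac{x_u^2}{2\ell_u(x)}.$$
The set $\mathcal K$ contains $x^\circ$. On $\mathcal K$ we have $\|x\|_2\le r$ and $\delta\le\ell_u\le1+\delta$, so $\mathcal R$ is smooth near $\mathcal K$. We use the norm
$$\|\xi\|=\max\Big\{\frac{\|\xi\|_\infty}{1+\delta},\ \sqrt\delta\,\|\xi\|_2\Big\}.$$

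*Strong convexity of $\mathcal R$.* The second derivative of $\mathcal R$ at $x\in\mathcal K$ in direction $\xi$ is
$$H=\delta\|\xi\|_2^2+\sum_u\frac{(\xi_u-\mu_u)^2}{\ell_u(x)},\qquad\text{where }\ \mu_u=\frac{x_u}{k\,\ell_u(x)}\sum_{i\in A(u)}\frac{\xi_i}{\zeta_{|i|}}.$$
For $i\in A(u)$ we have $x_u\le\zeta_{|u|}\le\zeta_{|i|}$. Cauchy–Schwarz then gives $|\mu_u|\le\|\xi\|_2/(\delta\sqrt k)$. For large $n$, it follows that
$$|\xi_u|\le|\xi_u-\mu_u|+|\mu_u|\le\big(\sqrt{1+\delta}+\delta^{-3/2}k^{-1/2}\big)\sqrt H\le(1+\delta)\sqrt H.$$
Together with $H\ge\delta\|\xi\|_2^2$, this proves $H\ge\|\xi\|^2$. Thus $\mathcal R$ satisfies assumption 1. By construction, $F_v-\mathcal R$ is convex.

*The gradient bound.* Each node has at most one ancestor at depth $t$. Therefore, on $\mathcal K$,
$$\sum_{|i|=t}|\partial_i\mathcal R(x)|\le\Big(\delta+\frac1\delta\Big)\zeta_t+\frac1{2k\delta^2\zeta_t}\sum_{t<|u|\le t+k}x_u^2\le\frac{3\zeta_t}{\delta^2}.$$
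Squaring and summing over $t$ gives $\|\nabla\mathcal R(x)\|_2\le3r/\delta^2$. We also have $\|a_t-e_{v_t}\|_2\le r/2$. The dual norm satisfies $\|e_u\|_\star\le1+\delta$ and $\|\cdot\|_\star\le\|\cdot\|_2/\sqrt\delta$. Since $r\to0$, the exact oracle is $(1+2\delta)$-bounded for large $n$.

*The error.* For $x\in\mathcal K$, completing the square gives
$$\frac{x_{v_t}^2}{2\ell_{v_t}(x)}\ge\zeta_tx_{v_t}-\frac12\zeta_t^2\,\ell_{v_t}(x).$$
Because $\zeta_t$ decreases,
$$\sum_t\zeta_t^2\,\ell_{v_t}(x)=\delta r^2+\sum_s\frac{x_{v_s}}{k\zeta_s}\sum_{s<t\le\min\{s+k,n\}}\zeta_t^2\le\delta r^2+\sum_s\zeta_sx_{v_s}.$$
Combining these two bounds with $\beta_t\le\zeta_t/2$ yields
$$\mathcal R(x)\ge\frac12\sum_t\zeta_tx_{v_t}-\frac{\delta r^2}2\ge m\cdot x-\frac{\delta r^2}2.$$
For $t>k$ we have $\ell_{v_t}(x^\circ)=1+\delta$, so
$$\mathcal R(x^\circ)\le\frac{1+\delta}2r^2+\frac{k\zeta_1^2}{2\delta}.$$
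Hence (4) holds with
$$\Delta=\zeta_1-\frac{1+2\delta}2r^2-\frac{k\zeta_1^2}{2\delta},\qquad\text{and}\qquad n\Delta\to\frac{2-4\tau}{1+\tau}.$$

Apply Lemma 4 with $\tau$ in the role of $\varepsilon$. Here $\lambda=1$ and $G=1+2\tau^2$, so every algorithm has, for some $v$, error at least
$$\left(\frac{(1-\tau)^2(2-4\tau)}{(1+\tau)(1+2\tau^2)^2}-o(1)\right)\frac{G^2}{\lambda T}.$$
The coefficient exceeds $2-\varepsilon$ for small $\tau$ and large $T$. Scaling gives all other values of $\lambda$ and $G$. ∎

## 5 Conclusions

The minimax error of stochastic strongly-convex optimization is $(\frac{\pi^2}8+o(1))\frac{G^2}{\lambda T}$ as the dimension and the number of oracle calls grow, at any relative speed. One Bregman projection per call attains this bound in every norm, and in the Euclidean case plain gradient steps suffice. Under relative strong convexity alone, the worst-case constant rises to $2$.

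Our lower bounds are asymptotic, which leaves two questions. What is the optimal constant in a fixed small dimension, starting with $d=1$? And what is the exact minimax error for a given finite $T$?

## References

A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.

Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 2016.

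S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization. *Optimization Online*, 2010.

B. Grimmer and D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.

E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 2014.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. In *COLT*, 2019.

A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. Technical report, 2010.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

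H. Lu. "Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. *INFORMS Journal on Optimization*, 2019.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

*Optimal last-iterate rates for strongly convex stochastic gradient descent.* arXiv:2612.41420.

B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

Z. Zhu, Y. Zhang, and Y. Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.
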